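\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nuc}{\mathrm{nuc}}

\begin{document}

\begin{center}
{\large\bf A sharp Gaussian width threshold for optimal control of a class of linear stochastic partial differential equations with cylindrical noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
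We ask how far the nuclearity of the noise can be relaxed in Al-Hussein's maximum principle for the equation
\[
dx=(Ax+a(t,u)x+b(t,u))\,dt+[\ip{\sigma(t,u)}{x}+g(t,u)]\,dM
\]
with a linear cost and an arbitrary control domain. We take $A$ nonrandom, nonpositive and diagonal. The covariance of the martingale $M$ is dominated by a bounded operator which is diagonal in the same basis. Let $\kappa$ be the small time limit of the Gaussian width of the range of $\sigma$, computed with the stochastic convolution.

If $\kappa<1$, the coefficients are suitably bounded and the range of the running cost has finite width, we solve the state and adjoint equations and prove the maximum principle. The constant $1$ is optimal. Every bounded balanced set with $\kappa\geq1$ is the range of $\sigma$ in a problem whose value is $-\infty$ and in which some admissible control has no trajectory. For the heat equation with space-time white noise on a smooth bounded planar domain $\mathcal D$, with $\sigma$ ranging over the functions of norm at most $R$ in spectral bands of ratio $\rho$, the condition $\kappa<1$ reads $R^2|\mathcal D|\log\rho<8\pi$.
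\end{abstract}

\section{Introduction}

Let $K$ be a separable Hilbert space. This paper concerns the controlled stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\left\{\begin{array}{l}
dx(t)=\big(Ax(t)+a(t,u(t))x(t)+b(t,u(t))\big)\,dt\\[2pt]
\hspace{3cm}+\,\big[\ip{\sigma(t,u(t))}{x(t)}\,I+g(t,u(t))\big]\,dM(t),\\[2pt]
x(0)=x_0\in K,
\end{array}\right.
\end{equation}
and the minimization of
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\ip{\ell(t,u(t))}{x(t)}\,dt+\ip{G}{x(T)}\Big].
\end{equation}
Al-Hussein \cite{AH} proved a global maximum principle for this problem with a single adjoint equation, although the control domain need not be convex and the control acts on the noise. In his work the covariance of the martingale $M$ is dominated by a \emph{nuclear} operator $Q$. The state, however, enters the noise and the cost only through linear functionals. It is therefore natural to try much rougher noises, even those for which $x(t)$ does not belong to $K$. We determine how far one can go when $A$ is nonrandom and nonpositive and $A$, $Q$ are diagonal in a common basis.

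The answer depends on the set $\Sigma$ in which $\sigma$ takes its values. Let $\gamma(t)=\int_0^te^{(t-s)A}Q^{1/2}dW(s)$, where $W$ is a cylindrical Wiener process, and put
\[
\kappa(\Sigma)=\lim_{t\downarrow0}\ \E\sup_{h\in\Sigma}|\ip{h}{\gamma(t)}| .
\]
Under the assumptions of Section~\ref{sec3}, the maximum principle holds when $\kappa(\Sigma)<1$ (Theorem~\ref{main}). Conversely, let $\Sigma$ be bounded and balanced. We give a problem whose value is at most $-c_0/(1-\kappa(\Sigma))$ when $\kappa(\Sigma)<1$, with $c_0>0$ independent of $\Sigma$. When $\kappa(\Sigma)\geq1$ its value is $-\infty$, and an admissible control makes the equation explode at a prescribed time (Theorem~\ref{lower}). Thus what fails at the threshold is the well-posedness of the control problem itself. Informally, a controller who observes a noise of intensity $\Phi$ can select a functional whose value is about $\kappa\Phi$, and feed it back almost instantly.

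Maximum principles for nonlinear SPDEs with nonconvex control domains were obtained by Fuhrman, Hu and Tessitore \cite{FHT1}, Du and Meng \cite{DM}, L\"u and Zhang \cite{LZ}, and Stannat and Wessels \cite{SW}. There the noise is finite dimensional or the diffusion coefficient is Hilbert--Schmidt. The closest work to ours is that of Fuhrman, Hu and Tessitore \cite{FHT2}, who treat white noise. They allow nonlinear coefficients, but require a convex control domain, a Wiener filtration, and $\|e^{tA}\|_{HS}\leq ct^{-\alpha}$ with $\alpha<1/2$. For the Laplacian this means one space dimension. Their smoothing condition, like nuclearity, forces $\kappa(\Sigma)=0$ for every bounded $\Sigma$. Sharp results on non-trace-class noise in equations without control are due to Agresti, Germ and Veraar \cite{AGV1,AGV2}.

To our knowledge the threshold is new, and so is the maximum principle for \eqref{spde} without nuclearity or smoothing. It covers space-time white noise in any dimension and the whole critical range $0<\kappa<1$. It does not contain the theorem of \cite{AH}, which in particular allows $A$ to be random. We show in Proposition~\ref{other} that for random $A$ nuclearity cannot be dropped.

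We borrow several ideas. Proving by duality that the adjoint integrand is nuclear comes from \cite{FHT2}, and bounds on traces by Gaussian widths appear in Eldan \cite{El}. Kalinichenko \cite{Ka} estimated stochastic integrals in arbitrary Banach spaces by Gaussian comparison. We need a leading constant close to $1$, and obtain it by combining a known completion of the bracket (see \cite{EL}) with stopping in the style of \cite{Bu}. The use of maximal functions is familiar from stochastic maximal regularity \cite{NVW}. The variations on many small intervals are of the kind used in \cite{LY}.

Section~\ref{sec2} contains the notation and a martingale inequality. In Section~\ref{sec3} we formulate the problem and solve the state equation. The adjoint equation is treated in Section~\ref{sec4}. The main theorems are stated and proved in Section~\ref{sec5}.

\section{Basic definitions and notation}\label{sec2}

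The space $(\Omega,\F,\{\F_t\},\PP)$ satisfies the usual conditions, and all its martingales have continuous versions. We write $\|\cdot\|_p$ for the norm of $L^p([0,T]\times\Omega)$, $L^p_\F$ for the subspace of predictable processes, and $p'=p/(p-1)$. The nuclear norm is $\|\cdot\|_\nuc$. Measurability of operator valued maps is meant in the strong sense.

Fix an orthonormal basis $(e_n)_{n\geq1}$ of $K$, and let $P_n$ be the projection on the first $n$ coordinates. We assume
\begin{equation}\label{diag}
Ae_n=-\lambda_ne_n,\quad\lambda_n\geq0,\qquad Qe_n=q_ne_n,\quad0<q_n\leq1,
\end{equation}
and put $S(t)=e^{tA}$. The choices $A=0$ and $Q=I$ are allowed. The noise is the cylindrical martingale
\[
M(t)=\int_0^t\cQ^{1/2}(s)\,dW(s),\qquad 0\leq\cQ(s)\leq Q,
\]
where $\cQ(\cdot)$ is predictable and $W$ is a cylindrical $\{\F_t\}$-Wiener process, which need not generate the filtration. By L\'evy's characterization, every continuous martingale starting at $0$ with an injective covariance density $\cQ(\cdot)\leq Q$ has this form.

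For an operator $B$, let $\|B\|_Q$ be the least $c$ such that $|B^*k|\leq c|Q^{1/2}k|$ for all $k\in K$. If it is finite, then $B=Q^{1/2}D$ with $\|D\|=\|B\|_Q$. Note that $\|\cQ^{1/2}(t)\|_Q\leq1$.

States will be sequences $x=(x_n)_{n\geq1}$ of real processes. For a $K$-valued process $h$ we set
\begin{equation}\label{pair}
\ip{h}{x}=\lim_{n\to\infty}\ip{h}{P_nx},
\end{equation}
whenever this limit exists in measure on $[0,T]\times\Omega$.

For $p>2$, let $\cX_p$ consist of the processes given, coordinate by coordinate, by
\begin{gather*}
X(t)=S(t)k+\int_0^tS(t-s)f(s)\,ds+(S\diamond B)(t),\\
(S\diamond B)(t)=\int_0^tS(t-s)B(s)\,dW(s),
\end{gather*}
where $k\in K$, the processes $f$ and $B$ are predictable, and
\[
\|X\|_{\cX_p}:=|k|+\big\||f|\big\|_p+\big\|\|B\|_Q\big\|_p<\infty .
\]
We call $(k,f,B)$ the data of $X$. For nonrandom $h\in K$ and fixed $t$, the Burkholder--Davis--Gundy inequality shows that $\ip{h}{P_nX(t)}$ converges in $L^p(\Omega)$. The limit $\ip{h}{X(t)}$ has norm at most $C|h|\,\|X\|_{\cX_p}$.

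We use two standard facts about centered Gaussian vectors $\zeta,\zeta'$ in finite dimension (for the second see \cite{BLM}).

\smallskip\noindent(G1) If $\mathrm{Cov}\,\zeta\leq\mathrm{Cov}\,\zeta'$, then $\E f(\zeta)\leq\E f(\zeta')$ for every convex $f\geq0$.

\smallskip\noindent(G2) Let $\Xi=\sup_i|\ip{h_i}{k+\zeta}|$, where $k$ is fixed, $(h_i)$ is bounded and $\mathrm{Var}\ip{h_i}{\zeta}\leq\varsigma^2$ for all $i$. Then $\E e^{s(\Xi-\E\Xi)}\leq e^{s^2\varsigma^2/2}$ for all real $s$. Hence $\|\Xi-\E\Xi\|_{L^p(\Omega)}\leq C_p\varsigma$. Also, the maximum of $m$ such variables, each of mean at most $w$, has mean at most $w+\varsigma\sqrt{2\log m}$.

\smallskip
The coordinates of $\gamma=S\diamond Q^{1/2}$ are independent and Gaussian, with variances $v_n(t)=q_n\int_0^te^{-2\lambda_ns}ds\leq t$.

\begin{defn}
For a nonempty bounded set $\Sigma\subset K$ put $R_\Sigma=\sup_{h\in\Sigma}|h|$ and $|k|_\Sigma=\sup_{h\in\Sigma}|\ip hk|$. The \emph{width} and the \emph{limiting width} of $\Sigma$ are
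\[
w_\Sigma(t)=\sup_n\E|P_n\gamma(t)|_\Sigma,\qquad\kappa(\Sigma)=\lim_{t\downarrow0}w_\Sigma(t)\in[0,\infty].
\]
The set is \emph{balanced} if $c\Sigma\subset\Sigma$ for all $c\in[-1,1]$.
\end{defn}

For $0<t\leq t'$ we have $v_n(t)\leq v_n(t')\leq(t'/t)v_n(t)$. By (G1), $w_\Sigma$ is nondecreasing, and it is finite either for all $t>0$ or for none. A \emph{set of finite width} is a bounded set for which it is finite. Interchanging suprema gives
\begin{equation}\label{finite}
w_\Sigma(t)=\sup_{F\subset\Sigma\ \mathrm{finite}}w_F(t),\qquad w_F(t)=\E\max_{h\in F}|\ip{h}{\gamma(t)}| .
\end{equation}

We have $\kappa(\Sigma)=0$ for every bounded $\Sigma$ if $\sum_nv_n(T)<\infty$. For arbitrary $A,Q$ as in \eqref{diag}, we also have $\kappa(\Sigma)=0$ if $\Sigma$ is a H\"older image of a bounded finite dimensional set, since Dudley's entropy bound \cite{BLM} then gives $w_\Sigma(t)\leq C\sqrt t$.

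\begin{lem}\label{bdg}
Let $Y$ be a continuous local martingale in $\mathbb R^d$ with $Y(0)=0$. Suppose that its matrix bracket satisfies $\br Y_t\leq\mu^2V$, where $\mu\geq0$ is a random variable and $V$ is a nonrandom covariance matrix. Let $\zeta\sim N(0,V)$, $\E|\zeta|_\infty\leq w$ and $\max_iV_{ii}\leq\varsigma^2$. Then for $p\geq1$ and $\eta>0$,
\[
\big\||Y(t)|_\infty\big\|_{L^p(\Omega)}\leq\big((1+\eta)w+C_{p,\eta}\,\varsigma\big)\|\mu\|_{L^p(\Omega)},
\]
where $C_{p,\eta}$ depends only on $p$ and $\eta$.
\end{lem}

\begin{proof}
Suppose first that $\mu=1$, and let $\zeta'$ be an independent standard Gaussian vector. The local martingale $\exp(i\xi\cdot Y+\frac12\xi\cdot\br Y\xi)$ is bounded on $[0,t]$, so it has mean $1$. Hence $Y(t)+(V-\br Y_t)^{1/2}\zeta'$ has the characteristic function of $\zeta$. By Jensen's inequality,
\begin{equation}\label{convex}
\E f(Y(t))\leq\E f(\zeta)\qquad\text{for all convex }f\geq0 .
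\end{equation}

Now let $\mu\in L^p(\Omega)$. Choose $\rho>1$ and $m\in\mathbb N$ with $\rho/(1-\rho^{-m})\leq1+\eta$. For $j\in\mathbb Z$ put
\[
\tau_j=t\wedge\inf\{s:\br Y_s\not\leq\rho^{2j}V\},\qquad
d_j=\big(\rho^{-j}|Y(\tau_j)-Y(\tau_{j-m})|_\infty-w\big)_+ .
\]
Then $\br Y_{\tau_j}\leq\rho^{2j}V$, and $\tau_j=t$ on $\{\mu\leq\rho^j\}$. By \eqref{convex}, $\E|Y(\tau_j)|_\infty\leq\rho^jw$, so $Y(\tau_j)\to0$ a.s.\ as $j\to-\infty$.

The variable $d_j$ vanishes outside the event $\{\tau_{j-m}<t\}\in\F_{\tau_{j-m}}$. Conditionally on this event, $Y(\cdot\wedge\tau_j)-Y(\cdot\wedge\tau_{j-m})$ is a martingale with bracket at most $\rho^{2j}V$. Thus \eqref{convex} and (G2) give $\E d_j^{2p}\leq C\varsigma^{2p}\,\PP(\mu>\rho^{j-m})$. For $d_*=\sup_j\rho^{j/2}d_j$ we obtain
\[
\E d_*^{2p}\leq C\varsigma^{2p}\sum_j\rho^{jp}\,\PP(\mu>\rho^{j-m})\leq C\varsigma^{2p}\,\E\mu^p .
\]
On $\{\rho^{j-1}<\mu\leq\rho^j\}$, telescoping yields
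\[
|Y(t)|_\infty\leq\sum_{i\geq0}\rho^{j-im}(w+d_{j-im})\leq(1+\eta)w\mu+C\mu^{1/2}d_* .
\]
On $\{\mu=0\}$ we have $Y(t)=0$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Statement of the control problem}\label{sec3}

Let $U$ be a nonempty subset of a separable Hilbert space. An \emph{admissible control} is a square integrable predictable process with values in $U$. Let $x_0,G\in K$, and let $a,b,\sigma,g,\ell$ be jointly measurable for the predictable $\sigma$-algebra and the Borel sets of $U$. In addition to the setting of Section~\ref{sec2} we assume:

\medskip\noindent(i) The map $a$ is real valued, $b$ is $K$-valued and $g$ is operator valued. The quantities $|a|$, $|b|$ and $\|g\cQ^{1/2}\|_Q$ are bounded.

\smallskip\noindent(ii) The map $\sigma$ takes its values in a bounded set $\Sigma\subset K$, and $\ell$ takes its values in a set $\Lambda\subset K$ of finite width.

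\medskip\noindent The condition on $g$ holds for bounded scalar $g$. When $Q=I$ it holds for every bounded operator valued $g$.

\begin{defn}
A \emph{solution} of \eqref{spde} is a sequence $x=(x_n)$ of continuous adapted processes such that $\phi=\ip{\sigma(\cdot,u)}{x}$ exists in the sense of \eqref{pair}, $\int_0^T\phi^2dt<\infty$ a.s., and \eqref{spde} holds in every coordinate. It is \emph{regular} if $\phi\in L^p_\F$ for all $p<\infty$.
\end{defn}

Our positive results concern regular solutions. The nonexistence result will concern all solutions. We begin with two lemmas.

\begin{lem}\label{conv}
Let $\Sigma$ be any set of finite width and let $p>2$. Then for all $n$ and $X\in\cX_p$,
\begin{equation}\label{rough}
\big\||P_nX|_\Sigma\big\|_p\leq C_{p,T}\big(w_\Sigma(T)+R_\Sigma\big)\|X\|_{\cX_p}.
\end{equation}
Moreover, if $\alpha>\kappa(\Sigma)\sqrt{p/(p-2)}$, there is $\nu>0$ such that for all $n$ and $B$,
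\begin{equation}\label{sharp}
\big\|e^{-\nu t}|P_n(S\diamond B)|_\Sigma\big\|_p\leq\alpha\,\big\|e^{-\nu t}\|B\|_Q\big\|_p .
\end{equation}
\end{lem}

\begin{proof}
Put $\varphi(s)=e^{-\nu s}\|B(s)\|_Q$ and $\mu(t)^2=\sup_{0<\delta\leq t}\delta^{-1}\int_{t-\delta}^t\varphi^2ds$. The one-sided maximal operator has norm at most $r/(r-1)$ on $L^r$, $r>1$ (see \cite{HL}). Taking $r=p/2$ gives
\begin{equation}\label{HL}
\|\mu\|_p\leq\sqrt{p/(p-2)}\,\|\varphi\|_p .
\end{equation}
Fix $t$ and $h\in K$. The function $m_h(s)=e^{-2\nu s}|Q^{1/2}S(s)h|^2$ is nonincreasing, so on $[0,t]$ it is a mixture of indicators of intervals $[0,\delta]$. Therefore the martingale $Y^h=e^{-\nu t}\int_0^\cdot\ip{B^*(s)S(t-s)h}{dW(s)}$ on $[0,t]$ satisfies
\begin{equation}\label{bracket}
\langle Y^h\rangle_t\leq\int_0^t\varphi(t-s)^2m_h(s)\,ds\leq\mu(t)^2\int_0^tm_h(s)\,ds .
\end{equation}
Since $1-e^{-s}\geq s/(1+s)$ for $s\geq0$,
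\[
\int_0^\infty m_h\,ds=\sum_j\frac{q_j\ip{h}{e_j}^2}{2(\nu+\lambda_j)}\leq\sum_jv_j\Big(\frac1{2\nu}\Big)\ip{h}{e_j}^2 .
\]
As $Y^h$ is linear in $h$, Lemma~\ref{bdg} applies to $(Y^h)_{h\in F}$ for each finite $F\subset P_n\Sigma$, with $w=w_\Sigma(1/(2\nu))$ and $\varsigma=R_\Sigma/\sqrt{2\nu}$. Let $F$ increase to a dense subset, integrate in $t$ and use \eqref{HL}. This proves \eqref{sharp} with $\alpha$ replaced by
\[
\sqrt{\frac p{p-2}}\Big((1+\eta)\,w_\Sigma\Big(\frac1{2\nu}\Big)+\frac{C_{p,\eta}R_\Sigma}{\sqrt{2\nu}}\Big).
\]
Taking $\eta$ small and then $\nu$ large gives \eqref{sharp}. Taking $\eta=1$ and $\nu=1/(2T)$ gives \eqref{rough} for $S\diamond B$. The other two terms of $X$ are $K$-valued, and for them it is enough to use $|k|_\Sigma\leq R_\Sigma|k|$.
\end{proof}

The next lemma gives a meaning to the pairing with a random functional. The uniformity in $X$ will be needed for the maximum principle.

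\begin{lem}\label{pairing}
Let $h$ be a predictable process with values in a set $\Sigma$ of finite width, and let $p>2$. Then $\ip hX$ exists for every $X\in\cX_p$. For $1\leq r<p$ the convergence in \eqref{pair} holds in $L^r_\F$, uniformly on bounded subsets of $\cX_p$.
\end{lem}

\begin{proof}
By \eqref{rough} and interpolation it suffices to take $r=1$. The $K$-valued part of $X$ is handled by H\"older's inequality and dominated convergence. So let $X=S\diamond B$.

Suppose that the sequence is not uniformly Cauchy on the unit ball. Then there is $c>0$ with the following property. For every $n$ there are a projection $\Pi=P_{n''}-P_{n'}$ with $n<n'<n''$ and a process $B$ with $\|S\diamond B\|_{\cX_p}\leq1$ such that
\[
\|\ip{h}{\Pi(S\diamond B)}\|_1\geq c .
\]
Fix $m\in\mathbb N$ and put $O=\{|h-P_nh|\leq m^{-1/2}\}$. By \eqref{rough} and H\"older's inequality, we can take $n$ so large that the complement of $O$ contributes at most $c/2$ to any such integral. Choose $m$ pairs $(\Pi_j,B_j)$ as above, with disjoint blocks of coordinates beyond $n$, and set $B=\sum_j\Pi_jB_j$. For $k\in K$,
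\[
|B^*k|\leq\sum_j\|B_j\|_Q\,|Q^{1/2}\Pi_jk|\leq\Big(\sum_j\|B_j\|_Q^2\Big)^{1/2}|Q^{1/2}k| .
\]
Hence $\|S\diamond B\|_{\cX_p}\leq\sqrt m$. Also $\Pi_j(S\diamond B)=\Pi_j(S\diamond B_j)$. Consider
\[
\Sigma'=\Big\{\sum_{j=1}^m\epsilon_j\Pi_jk:\ \epsilon\in\{-1,1\}^m,\ k\in\Sigma,\ |k-P_nk|\leq m^{-1/2}\Big\}.
\]
We have $R_{\Sigma'}\leq m^{-1/2}$. By (G1), the part of $\Sigma'$ corresponding to a fixed $\epsilon$ has width at most $w_\Sigma(T)$ at time $T$. By (G2), $w_{\Sigma'}(T)\leq w_\Sigma(T)+\sqrt{2T\log2}$. Applying \eqref{rough} to $\Sigma'$ we get
\[
\frac{mc}2\leq\Big\|1_O\sum_j|\ip{h}{\Pi_j(S\diamond B)}|\Big\|_1\leq C\sqrt m,
\]
with $C$ independent of $m$. This is false for large $m$.
\end{proof}

By Fatou's lemma, the bounds \eqref{rough} and \eqref{sharp} pass to the pairings $\ip hX$ and $\ip{h}{S\diamond B}$. For an admissible control $u$ define
\[
\Gamma^u(t)=\exp\int_0^ta(s,u(s))\,ds,\qquad\cK^u\psi=\ip{\sigma(\cdot,u)}{S\diamond(\psi\cQ^{1/2})}.
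\]
Let $\kappa(\Sigma)<1$ and
\[
p>p_0:=\frac{2}{1-\kappa(\Sigma)^2}.
\]
Then \eqref{sharp} holds with some $\alpha<1$. Hence $I-\cK^u$ is invertible on $L^p_\F$, the inverse is given by the Neumann series, and
\begin{equation}\label{inverse}
\sup_u\|(I-\cK^u)^{-1}\|_{L^p_\F\to L^p_\F}<\infty .
\end{equation}

\begin{thm}\label{state}
Assume (i), (ii) and $\kappa(\Sigma)<1$. For every admissible $u$, equation \eqref{spde} has a unique regular solution $x^u$. Moreover $\sup_u\|x^u/\Gamma^u\|_{\cX_p}<\infty$ for every $p>2$, and $J$ is well defined and bounded.
\end{thm}

\begin{proof}
Let $X^u$ have data $(x_0,\,b(\cdot,u)/\Gamma^u,\,g(\cdot,u)\cQ^{1/2}/\Gamma^u)$. Put $\tilde x=x/\Gamma^u$ and $\tilde\phi=\phi/\Gamma^u$. For regular solutions, \eqref{spde} is equivalent to
\begin{equation}\label{fixed}
\tilde x=X^u+S\diamond(\tilde\phi\cQ^{1/2}),\qquad(I-\cK^u)\tilde\phi=\ip{\sigma(\cdot,u)}{X^u}.
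\end{equation}
The Neumann series solves the second equation simultaneously in all $L^p_\F$ with $p>p_0$. The bounds follow from \eqref{inverse} and from \eqref{rough}, applied to $\Sigma$ and to $\Lambda$.
\end{proof}

An admissible control $u^*$ is \emph{optimal} if it minimizes $J$. We then write $x^*=x^{u^*}$.

\section{Adjoint equation}\label{sec4}

We work with $Z=z\cQ^{1/2}$ in place of the integrand $z$ of \cite{AH}, so that $z\,dM=Z\,dW$. Put
\[
[B,Z]=\sum_n\ip{B^*e_n}{Z^*e_n}.
\]
For Hilbert--Schmidt operators this is the usual inner product. If $B=Q^{1/2}D$, the $n$th term equals $\ip{Q^{1/2}ZD^*e_n}{e_n}$. Therefore
\begin{equation}\label{trace}
\sum_n|\ip{B^*e_n}{Z^*e_n}|\leq\|B\|_Q\,\|Q^{1/2}Z\|_\nuc .
\end{equation}
The Hamiltonian of \cite{AH} now takes the form
\begin{align*}
H(t,x,u,y,Z)={}&-\ip{\ell(t,u)}x-a(t,u)\ip yx-\ip{b(t,u)}y\\
&-\ip{\sigma(t,u)}x\,[\cQ^{1/2}(t),Z]-[g(t,u)\cQ^{1/2}(t),Z],
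\end{align*}
and the adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{array}{l}
-dy=\big(Ay+a(t,u)y+\ell(t,u)+[\cQ^{1/2},Z]\,\sigma(t,u)\big)\,dt-Z\,dW-dN,\\[2pt]
y(T)=G.
\end{array}\right.
\end{equation}
A \emph{solution} is a triple $(y,Z,N)$ which satisfies \eqref{adj} in every coordinate and has the following properties:
\begin{itemize}
\item $y$ and $Z$ are predictable, and $|y|,\ \|Z\|_{HS}\in L^2_\F$;
\item $N$ is a square integrable $K$-valued martingale, strongly orthogonal to $W$, with $N(0)=0$;
\item $\|Q^{1/2}Z\|_\nuc\in L^r_\F$ for some $r>1$.
\end{itemize}
The last property gives a meaning to the drift. For white noise, $[\cQ^{1/2},Z]$ is the trace of $Z$, which is not controlled by the Hilbert--Schmidt norm.

\begin{thm}\label{adjoint}
Assume (i), (ii) and $\kappa(\Sigma)<1$. For every admissible $u$, equation \eqref{adj} has a unique solution. It satisfies $\|Q^{1/2}Z\|_\nuc\in L^{p'}_\F$ for every $p>p_0$, and $y$ takes its values in a nonrandom set of finite width.
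\end{thm}

\begin{proof}
Write $\Gamma=\Gamma^u$ and $\cK=\cK^u$. Replace $(y,Z,dN)$ by $(\Gamma y,\Gamma Z,\Gamma dN)$, keeping the same letters. Since $\Gamma$ and $1/\Gamma$ are bounded, it suffices to solve
\begin{equation}\label{red}
-dy=(Ay+\Gamma\ell+\theta\sigma)\,dt-Z\,dW-dN,\qquad y(T)=\Gamma(T)G,
\end{equation}
together with $\theta=[\cQ^{1/2},Z]$.

\smallskip\emph{Step 1: the process $\theta$.} Fix $p>p_0$. The functional
\[
\cL(X)=\E\Big[\int_0^T\Gamma\ip\ell X\,dt+\Gamma(T)\ip G{X(T)}\Big]
\]
is bounded on $\cX_p$. Since $I-\cK$ is invertible, there is a unique $\theta\in L^{p'}_\F$ with
\begin{equation}\label{theta}
\E\int_0^T\theta\,(I-\cK)\psi\,dt=\cL\big(S\diamond(\psi\cQ^{1/2})\big)\qquad\text{for all }\psi\in L^p_\F .
\end{equation}
Let $\Omega_0\in\F_t$, and let $\chi\in L^p_\F$ vanish outside $(t,T]\times\Omega_0$. Then so do $\cK\chi$, the process $\psi=(I-\cK)^{-1}\chi$ and $S\diamond(\psi\cQ^{1/2})$. H\"older's inequality in \eqref{theta} gives $|\E\int_0^T\theta\chi\,dt|\leq C\,\PP(\Omega_0)^{1/p'}\|\chi\|_p$. By duality,
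\begin{equation}\label{cond}
\E\Big[\int_t^T|\theta|^{p'}ds\,\Big|\,\F_t\Big]\leq C,\qquad0\leq t\leq T .
\end{equation}
In particular,
\[
\E\Big(\int_0^T|\theta|\,dt\Big)^2=2\,\E\int_0^T|\theta(t)|\,\E\Big[\int_t^T|\theta|\,ds\,\Big|\,\F_t\Big]dt<\infty .
\]

\emph{Step 2: the process $y$.} With $f=\Gamma\ell+\theta\sigma$, define
\begin{equation}\label{y}
y(t)=\E\Big[S(T-t)\Gamma(T)G+\int_t^TS(s-t)f(s)\,ds\,\Big|\,\F_t\Big].
\end{equation}
By \eqref{cond} and H\"older's inequality, $|\ip{y(t)}k|\leq C\mathcal N(k)$ for all $k\in K$, where
\[
\mathcal N(k)=\sup_{s\leq T}|\ip G{S(s)k}|+\Big(\int_0^T|S(s)k|_{\Sigma\cup\Lambda}^p\,ds\Big)^{1/p}\leq C'|k| .
\]
So $y$ takes its values in the bounded set $\{h:|\ip hk|\leq C\mathcal N(k)\text{ for all }k\}$. This set has finite width, provided that $\sup_n\E\mathcal N(P_n\gamma(T))<\infty$.

For the second term of $\mathcal N$ this bound follows from Fubini's theorem, (G1) and (G2). For the first, let $\xi(s)=\ip G{S(s)P_n\gamma(T)}$. Then $\E\xi(0)^2\leq T|G|^2$ and
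\[
\E\int_0^T\xi'(s)^2ds\leq\frac12\sum_j\lambda_jv_j(T)\ip{G}{e_j}^2\leq\frac{|G|^2}4 .
\]
This bounds $\E\sup_{s\leq T}|\xi(s)|$ uniformly in $n$.

By \eqref{y}, $dy_n=(\lambda_ny_n-f_n)\,dt+dm_n$ for square integrable martingales $m_n$ starting at $0$. It\^o's formula for $y_n^2$ gives
\[
\sum_n\E\, m_n(T)^2\leq\E|\Gamma(T)G|^2+2\,\E\int_0^T|y|\,|f|\,dt<\infty .
\]
The Kunita--Watanabe decomposition $dm=Z\,dW+dN$ now yields \eqref{red}, with $Z$ and $N$ square integrable.

\smallskip\emph{Step 3: nuclearity.} Let $\|B\|_Q$ be bounded and let $X=S\diamond B$. It\^o's formula for $\sum_{j\leq n}X_jy_j$ gives
\begin{equation}\label{dual}
\E\int_0^T\sum_{j\leq n}\ip{B^*e_j}{Z^*e_j}\,dt=\cL(P_nX)+\E\int_0^T\theta\,\ip\sigma{P_nX}\,dt .
\end{equation}
By \eqref{rough}, the right side is at most $C\|X\|_{\cX_p}$, uniformly in $n$.

Let $D$ be the partial isometry in the polar decomposition of $\Theta=P_nQ^{1/2}Z$. It is predictable, being the strong limit of $\Theta(|\Theta|+\delta I)^{-1}$ as $\delta\downarrow0$. Take $B=\psi Q^{1/2}D$ with $\psi$ bounded and predictable. Then \eqref{dual} gives
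\[
\E\int_0^T\psi\,\|P_nQ^{1/2}Z\|_\nuc\,dt\leq C\|\psi\|_p .
\]
Duality, lower semicontinuity of the nuclear norm and Fatou's lemma show that $\|Q^{1/2}Z\|_\nuc\in L^{p'}_\F$.

Next take $B=\psi\cQ^{1/2}$ in \eqref{dual} and let $n\to\infty$, using \eqref{trace} and Lemma~\ref{pairing}. We obtain
\begin{equation}\label{ident}
\E\int_0^T\psi\,[\cQ^{1/2},Z]\,dt=\cL\big(S\diamond(\psi\cQ^{1/2})\big)+\E\int_0^T\theta\,\cK\psi\,dt .
\end{equation}
Comparison with \eqref{theta} gives $\theta=[\cQ^{1/2},Z]$.

\smallskip\emph{Step 4: uniqueness.} Given two solutions, take $p>p_0$ so large that $\|Q^{1/2}Z\|_\nuc\in L^{p'}_\F$ for both. For either solution put $\theta=[\cQ^{1/2},Z]$. The equation gives $\sup_t|y_j(t)|\in L^{p'}(\Omega)$, while $\sup_t|X_j(t)|$ has all moments. So the local martingales in the derivation of \eqref{dual} are martingales, and \eqref{dual} and \eqref{ident} hold. Hence $\theta$ satisfies \eqref{theta}, first for bounded $\psi$ and then by density. This determines $\theta$, then $y$ through \eqref{y}, and then $Z$ and $N$. In particular the solution does not depend on $p$.
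\end{proof}

\section{Main results}\label{sec5}

By Lemma~\ref{pairing} and Theorem~\ref{adjoint}, all the terms of the Hamiltonian below are defined.

\begin{thm}\label{main}
Assume (i), (ii) and $\kappa(\Sigma)<1$. Let $u^*$ be optimal, and let $(y^*,Z^*,N^*)$ be the corresponding solution of \eqref{adj}. Then for every admissible control $\bar u$, in particular for every constant one,
\begin{equation}\label{mp}
H(t,x^*(t),\bar u(t),y^*(t),Z^*(t))\leq H(t,x^*(t),u^*(t),y^*(t),Z^*(t))
\end{equation}
for almost every $(t,\omega)$.
\end{thm}

In this section a star refers to the optimal control and does not denote an adjoint operator. For the converse we take $\cQ(t)\equiv Q$ and $U=\Sigma\times\{-1,1\}$, write $u=(u_1,u_2)$, and consider
\begin{equation}\label{model}
\left\{\begin{array}{l}
dx=Ax\,dt+(1+\ip{u_1}x)\,Q^{1/2}dW,\qquad x(0)=0,\\[2pt]
J(u)=\E\int_0^Tu_2(t)\,x_1(t)\,dt .
\end{array}\right.
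\end{equation}
This problem satisfies (i) and (ii). Call a control \emph{finite dimensional} if $u_1$ takes its values in a nonrandom finite dimensional subspace. Bounded subsets of such a subspace have limiting width $0$. By Theorem~\ref{state}, these controls have regular solutions and finite costs, whatever the value of $\kappa(\Sigma)$.

\begin{thm}\label{lower}
Let $\Sigma\subset K$ be nonempty, bounded and balanced. Let $J_*$ be the infimum of the cost in \eqref{model} over finite dimensional controls, and put $c_0=\int_0^T\sqrt{2v_1(t)/\pi}\,dt$.
\begin{itemize}
\item[(a)] If $\kappa(\Sigma)<1$, then $-\infty<J_*\leq-c_0/(1-\kappa(\Sigma))$.
\item[(b)] If $\kappa(\Sigma)\geq1$, then $J_*=-\infty$. Moreover, for every $t_\infty\in(0,T]$ there is an admissible control for which \eqref{model} has no solution on $[0,t_\infty]$, regular or not.
\end{itemize}
\end{thm}

\begin{cor}\label{heat}
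Let $\mathcal D\subset\mathbb R^2$ be a smooth bounded domain, $K=L^2(\mathcal D)$, $A$ the Dirichlet Laplacian and $Q=I$. For $R>0$ and $\rho>1$ let
\[
\Sigma=\bigcup_{\lambda>0}\big\{h\in\mathrm{span}\{e_n:\lambda<\lambda_n\leq\rho\lambda\}:\ |h|\leq R\big\}.
\]
Then $\kappa(\Sigma)^2=R^2|\mathcal D|\log\rho/(8\pi)$. Hence, under (i) and (ii), the maximum principle holds if $R^2|\mathcal D|\log\rho<8\pi$. Otherwise the conclusions of Theorem~\ref{lower}(b) hold.
\end{cor}

The proof in \cite{AH} uses the fact that a spike variation changes the state only slightly. In the seminorm $|\cdot|_\Sigma$ this is false when $\kappa(\Sigma)>0$. Indeed, raising the noise intensity by $1$ on $(t_0,t_0+\varepsilon]$ adds a copy of $\gamma(\varepsilon)$ to the state, and $w_\Sigma(\varepsilon)\geq\kappa(\Sigma)$. We therefore spread the variation over many intervals and use the uniformity in Lemma~\ref{pairing}.

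We need three lemmas. In the first two, the assumptions of Theorem~\ref{main} are in force, and $H(x,u)$ stands for $H(t,x(t),u(t),y^*(t),Z^*(t))$.

\begin{lem}\label{exact}
For every admissible $u$,
\[
J(u)-J(u^*)=\E\int_0^T\big(H(x^u,u^*)-H(x^u,u)\big)\,dt .
\]
\end{lem}

\begin{proof}
Put $\theta=[\cQ^{1/2},Z^*]$ and apply It\^o's formula to $\sum_{j\leq n}x_j^uy_j^*$. The terms containing $\lambda_j$ cancel. Let $n\to\infty$, which is justified by Lemma~\ref{pairing}, \eqref{trace} and Theorems~\ref{state} and~\ref{adjoint}. Adding the running cost, we get
\begin{align*}
J(u)=\E\ip{x_0}{y^*(0)}+\E\int_0^T\Big(&\ip{\ell(u)-\ell(u^*)}{x^u}+(a(u)-a(u^*))\ip{y^*}{x^u}\\
&+\theta\ip{\sigma(u)-\sigma(u^*)}{x^u}\\
&+\ip{b(u)}{y^*}+[g(u)\cQ^{1/2},Z^*]\Big)\,dt .
\end{align*}
Subtract the same identity for $u=u^*$.
\end{proof}

Fix an admissible $\bar u$ and $\varepsilon\in(0,1)$. Let
\[
I_k=\bigcup_{i=0}^{k-1}\big(iT/k,\,(i+\varepsilon)T/k\big].
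\]
Let $u^k$ equal $\bar u$ on $I_k$ and $u^*$ elsewhere. A superscript $k$ refers to this control. Note that $|I_k|=\varepsilon T$, and that $1_{I_k}\to\varepsilon$ weakly$^*$ in $L^\infty(0,T)$.

\begin{lem}\label{variation}
Let $p>p_0$, let $h$ be predictable with values in a set of finite width, and let $\psi\in L^{p'}_\F$. Then
\begin{equation}\label{small}
\|\ip h{x^k-x^*}\|_p\leq C\varepsilon^{1/(2p)},
\end{equation}
with $C$ independent of $k$ and $\varepsilon$. For fixed $\varepsilon$,
\begin{equation}\label{average}
\lim_{k\to\infty}\E\int_0^T(1_{I_k}-\varepsilon)\,\psi\,\ip h{x^k}\,dt=0 .
\end{equation}
\end{lem}

\begin{proof}
We use the notation of \eqref{fixed}. By (i), $|\Gamma^k-\Gamma^*|\leq C\varepsilon$ and $\|X^k-X^*\|_{\cX_p}\leq C\varepsilon^{1/p}$. Moreover
\[
(I-\cK^k)(\tilde\phi^k-\tilde\phi^*)=\ip{\sigma(u^k)}{X^k-X^*}+1_{I_k}\ip{\sigma(\bar u)-\sigma(u^*)}{\tilde x^*}.
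\]
The last pairing belongs to $L^{2p}_\F$, so the right side has $L^p_\F$ norm at most $C\varepsilon^{1/(2p)}$. By \eqref{inverse}, $\|\tilde x^k-\tilde x^*\|_{\cX_p}\leq C\varepsilon^{1/(2p)}$. Since
\[
x^k-x^*=\Gamma^k(\tilde x^k-\tilde x^*)+(\Gamma^k-\Gamma^*)\tilde x^*,
\]
the estimate \eqref{small} follows from \eqref{rough}.

The sequence $(\tilde x^k)$ is bounded in $\cX_{2p}$. By Lemma~\ref{pairing}, $\ip h{P_nx^k}\to\ip h{x^k}$ in $L^p_\F$, uniformly in $k$. It is thus enough to prove \eqref{average} with a single term $h_jx_j^k$ in place of the pairing.

The maps $t\mapsto x^k_j(t)\in L^p(\Omega)$ are bounded and equicontinuous in $t$, uniformly in $k$, by the Burkholder--Davis--Gundy inequality. Up to an error which is uniformly small in $k$, we may therefore freeze $x_j^k$ on each interval $I'$ of a fixed fine partition. Finally, $\int_{I'}(1_{I_k}-\varepsilon)\psi h_j\,dt\to0$ a.s., and also in $L^{p'}(\Omega)$ by dominated convergence. H\"older's inequality gives \eqref{average}.
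\end{proof}

The third lemma concerns problem \eqref{model}. We call $\Phi=1+\ip{u_1}x$ the \emph{intensity}.

\begin{lem}\label{amplify}
Let $\Sigma$ be bounded and balanced, and let $L>1$ satisfy $1-1/L<\kappa(\Sigma)$. Let $0\leq t_0<t_1\leq T$ and $\varepsilon>0$. Every finite dimensional control on $[0,t_0]$ extends to a finite dimensional control on $[0,t_1]$ such that $1\leq\Phi\leq L$ on $(t_0,t_1]$ and
\[
\E\int_{t_0}^{t_1}(L-\Phi)\,dt\leq\varepsilon\,(t_1-t_0).
\]
\end{lem}

\begin{proof}
Put $\beta=1-1/L$. Since $\beta<1$, we can choose $p>2$, $\eta>0$ and $\tau_0\in(0,1)$ with
\[
\alpha:=\sqrt{p/(p-2)}\,\big((1+\eta)\beta+C_{p,\eta}R_\Sigma\sqrt{\tau_0}\big)<1 .
\]
We shall prove the assertion for $\tau=t_1-t_0\leq\tau_0$, with $C\sqrt\tau$ in place of $\varepsilon$. The constant $C$ will not depend on $t_0$, on $\tau$, or on the control used before $t_0$. The lemma then follows by subdividing $(t_0,t_1]$ into sufficiently short intervals.

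Let $\delta=\tau^{1+p/2}$. As $w_\Sigma(\delta)\geq\kappa(\Sigma)>\beta$, \eqref{finite} provides a finite set $F\subset\Sigma$ with $w_F(\delta)\geq\beta$. Put $c(t)=0$ for $t<t_0+\delta$, and $c(t)=\beta/w_F(t-t_0)\leq1$ afterwards. On $(t_0,t_1]$ we solve
\begin{equation}\label{feedback}
\Phi(t)=\min\{L,\ 1+c(t)|x(t)|_F\},\qquad x=S\diamond(\Phi Q^{1/2}),
\end{equation}
with $\Phi$ already given on $[0,t_0]$. Picard iteration yields a predictable solution, because
\[
\E\big|(S\diamond(\psi Q^{1/2}))(t)\big|_F^2\leq\#F\cdot R_\Sigma^2\int_0^t\E\psi(s)^2\,ds .
\]
Order $F$, and let $h(t)$ be its first element maximizing $|\ip h{x(t)}|$. Put $u_1=(\Phi-1)h/\ip hx$, and $u_1=0$ where $|x|_F=0$. Since $0\leq\Phi-1\leq|x|_F$ and $\Sigma$ is balanced, $u_1$ takes its values in $\Sigma$. Its intensity is $\Phi$.

Let $\psi=(L-\Phi)1_{(t_0,t_1]}$. For $t\in(t_0,t_1]$ we have $x=\xi-S\diamond(\psi Q^{1/2})$, where
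\[
\xi(t)=S(t-t_0)x(t_0)+L\int_{t_0}^tS(t-s)Q^{1/2}dW(s).
\]
Since $L-1=L\beta$, equation \eqref{feedback} gives
\begin{equation}\label{deficit}
\psi=(L\beta-c|x|_F)_+\leq c\,|S\diamond(\psi Q^{1/2})|_F+\chi,\qquad\chi:=(L\beta-c|\xi|_F)_+ .
\end{equation}
In the rest of the proof, $\|\cdot\|_p$ is taken over $(t_0,t_1]\times\Omega$.

For the first term in \eqref{deficit}, use \eqref{bracket} with $\nu=0$ and time origin $t_0$. It shows that Lemma~\ref{bdg} applies to the functionals in $c(t)F$, with $w=\beta$ and $\varsigma=R_\Sigma\sqrt\tau$. By \eqref{HL}, this term has norm at most $\alpha\|\psi\|_p$.

For the second term let $t\geq t_0+\delta$. Given $\F_{t_0}$, the vector $(\ip h{\xi(t)})_{h\in F}$ is distributed as a translate of $L(\ip h{\gamma(t-t_0)})_{h\in F}$. By symmetry and convexity, translation does not decrease the expected norm. Hence
\[
\E\big[c(t)|\xi(t)|_F\,\big|\,\F_{t_0}\big]\geq L\beta,
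\]
and (G2) gives $\|\chi(t)\|_{L^p(\Omega)}\leq C_pLR_\Sigma\sqrt\tau$. For $t<t_0+\delta$ we use $\chi\leq L$. Altogether,
\[
(1-\alpha)\|\psi\|_p\leq C_pLR_\Sigma\,\tau^{1/2+1/p}+L\delta^{1/p}=C\tau^{1/2+1/p}.
\]
By H\"older's inequality, $\E\int_{t_0}^{t_1}\psi\,dt\leq C\tau^{3/2}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\Delta(x)=H(x,u^*)-H(x,\bar u)$ and fix $p>p_0$. By Theorem~\ref{adjoint},
\[
\Delta(x)=\Delta_0+\sum_{i=1}^3\psi_i\,\ip{h^{(i)}}x,
\]
where $\Delta_0\in L^1_\F$, $\psi_i\in L^{p'}_\F$, and each $h^{(i)}$ takes its values in a set of finite width. Optimality and Lemmas~\ref{exact} and~\ref{variation} give, as $k\to\infty$,
\begin{align*}
0\leq\E\int_0^T1_{I_k}\Delta(x^k)\,dt&=\varepsilon\,\E\int_0^T\Delta(x^k)\,dt+o(1)\\
&\leq\varepsilon\,\E\int_0^T\Delta(x^*)\,dt+C\varepsilon^{1+1/(2p)}+o(1).
\end{align*}
Let $k\to\infty$, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives $\E\int_0^T\Delta(x^*)\,dt\geq0$. Now apply this inequality to the control which equals $\bar u$ on the predictable set $\{\Delta(x^*)<0\}$ and $u^*$ elsewhere. That set must be null, which is \eqref{mp}.
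\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $L$ be as in Lemma~\ref{amplify}, and apply that lemma on $[0,T]$. Choose $u_2$ so that $u_2x_1=-|x_1|$. By It\^o's isometry,
\[
\E|x_1(t)-L\gamma_1(t)|^2\leq\E\int_0^T(L-\Phi)^2dt\leq L\varepsilon T .
\]
Since $\int_0^T\E|\gamma_1(t)|\,dt=c_0$, letting $\varepsilon\to0$ gives $J_*\leq-Lc_0$.

If $0<\kappa(\Sigma)<1$, let $L\uparrow1/(1-\kappa(\Sigma))$. If $\kappa(\Sigma)=0$, take $u_1=0$. In both cases $J_*>-\infty$ by Theorem~\ref{state}, and (a) follows. If $\kappa(\Sigma)\geq1$, every $L>1$ is allowed, so $J_*=-\infty$.

For the last assertion put $t_k=(1-2^{-k})t_\infty$. Apply Lemma~\ref{amplify} successively on the intervals $(t_{k-1},t_k]$, with $L=2^k$ and $\varepsilon=1$. Set $u_1=0$ from $t_\infty$ on, and $u_2=1$. The resulting control is admissible, and it is finite dimensional on each $[0,t_k]$. Since $2^k(t_k-t_{k-1})=t_\infty$, Markov's inequality gives
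\[
\PP\Big(\int_{t_{k-1}}^{t_k}\Phi\,dt<\frac{t_\infty}2\Big)\leq2^{1-k}.
\]
By the Borel--Cantelli lemma, $\int_0^{t_\infty}\Phi\,dt=\infty$ a.s.

Suppose that this control had a solution on $[0,t_\infty]$, with intensity $\Phi'$. Fix $k$, and let $h^{(1)},\dots,h^{(d)}$ be an orthonormal basis of a subspace containing the values of $u_1$ on $[0,t_k]$. For almost every $(t,\omega)$ with $t\leq t_k$, the difference $\psi=\Phi'-\Phi$ satisfies
\[
\psi(t)^2\leq R_\Sigma^2\sum_{i=1}^d\Big(\int_0^t\psi(s)\ip{Q^{1/2}S(t-s)h^{(i)}}{dW(s)}\Big)^2 .
\]
Let $\tau_m$ be the first time at which $\int_0^t\psi^2ds$ reaches $m$. Then
\[
\E[\psi(t)^21_{t<\tau_m}]\leq dR_\Sigma^2\int_0^t\E[\psi(s)^21_{s<\tau_m}]\,ds .
\]
Gronwall's inequality, followed by $m\to\infty$, gives $\psi=0$ on $[0,t_k]$. As $k$ is arbitrary, $\int_0^{t_\infty}\Phi'dt=\infty$ a.s. This contradicts the definition of a solution.
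\end{proof}

\begin{proof}[Proof of Corollary~\ref{heat}]
Arrange the eigenvalues in increasing order, and let $\sum_\lambda$ denote summation over $\{n:\lambda<\lambda_n\leq\rho\lambda\}$. Then
\[
w_\Sigma(t)=R\ \E\sup_{\lambda>0}\Big(\sum\nolimits_\lambda\gamma_n(t)^2\Big)^{1/2}.
\]
Weyl's law states that $\lambda_n\sim4\pi n/|\mathcal D|$. It implies
\[
\lim_{\lambda\to\infty}\sum\nolimits_\lambda\frac1{2\lambda_n}=\frac{|\mathcal D|\log\rho}{8\pi}=:s_0 .
\]
For fixed $t>0$ we have $v_n(t)\sim1/(2\lambda_n)$, so $\sup_\lambda\sum_\lambda v_n(t)\geq s_0$. On the other hand $v_n(t)\leq\min\{t,1/(2\lambda_n)\}$. Using the first of these bounds for bounded $\lambda$ and the second for large $\lambda$, we see that $\sup_\lambda\sum_\lambda v_n(t)\to s_0$ as $t\downarrow0$.

Each sum $\sum_\lambda(\gamma_n(t)^2-v_n(t))$ is a difference of two partial sums of independent centered variables. By Doob's inequality and dominated convergence,
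\[
\E\sup_\lambda\Big|\sum\nolimits_\lambda\big(\gamma_n(t)^2-v_n(t)\big)\Big|^2\leq C\sum_nv_n(t)^2\longrightarrow0\qquad(t\downarrow0).
\]
Thus $\kappa(\Sigma)=R\sqrt{s_0}$. The set $\Sigma$ is bounded and balanced, so both theorems apply.
\end{proof}

We finish by showing that two other restrictions cannot simply be omitted: the finite width of $\Lambda$, and the nonrandomness of $A$.

\begin{prop}\label{other}
Let $\cQ(t)\equiv Q$, and let $x_0$, $a$, $b$ and $\sigma$ vanish.
\begin{itemize}
\item[(a)] Let $\Lambda=-\Lambda$ be bounded with infinite width. Take $U=\Lambda$, $\ell(u)=u$, $g=I$ and $G=0$. Then the infimum of $J$ over controls with finitely many values is $-\infty$.
\item[(b)] Let $\mathrm{tr}\,Q=\infty$. Take $\ell=0$, $g=1_{[0,T/2]}I$ and $G=-e_1$. There is a predictable skew-symmetric operator $A(t,\omega)$, of rank at most $2$ and norm at most $\pi/T$, such that the cost equals $-\infty$ when $A$ is replaced by $A(t,\omega)$.
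\end{itemize}
\end{prop}

\begin{proof}
(a) Here $x=\gamma$. For a finite symmetric $F\subset\Lambda$, let $u(t)$ minimize $\ip h{\gamma(t)}$ over $h\in F$. Then $J(u)=-\int_0^Tw_F(t)\,dt\leq-\frac T2w_F(T/2)$, and \eqref{finite} applies.

(b) Since $\sum_nM_n(T/2)^2=\infty$ a.s., we can choose $n_j\geq2$ such that $\E|(P_{n_j}-P_1)M(T/2)|\geq2^j$. Let $\iota$ be a function of $M_1(T/2)$ with $\PP(\iota=j)=2^{-j}$ for $j\geq1$. Put $\zeta=(P_{n_\iota}-P_1)M(T/2)$ and $e=\zeta/|\zeta|$. By independence, $\E|\zeta|=\infty$. Let $A(t)=0$ for $t\leq T/2$, and afterwards let
\[
A(t)k=\frac\pi T\big(\ip ek\,e_1-\ip{e_1}k\,e\big).
\]
On $(T/2,T]$ the state is rotated through a right angle in the plane of $e$ and $e_1$. Hence $x_1(T)=\ip e{x(T/2)}=|\zeta|$, and the cost is $-\E|\zeta|=-\infty$.
\end{proof}

The operator in (b) satisfies the boundedness and coercivity assumptions of \cite{AH}, with all three spaces of the Gelfand triple equal to $K$. So, for random operators in that generality, the theory extends to no non-nuclear $Q$ of the form \eqref{diag}.

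\end{document}
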